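# On a Random Variate Stick-Breaking Representation for NRMIs of Erlang Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stick-breaking weights of a homogeneous normalized random measure with independent increments (NRMI) are known through conditional densities that involve the density of the total mass. Favaro et al. (2016) asked for a representation in terms of easily simulated random variables. We give one for every NRMI, homogeneous or not, whose Lévy density is lower semicontinuous in the jump size $x$ and bounded below by a power of $xe^{-x}$. Each weight is an explicit function of finitely many points of a marked Poisson process and finitely many uniform variables, and the total mass is not used. The same holds a posteriori, given the usual latent variable. The class covered is dense in total variation among NRMIs with a Lévy density. For generalized gamma convolutions each weight is a single ratio, and in the homogeneous case the resulting product form characterizes this subclass.

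**Keywords:** Bayesian nonparametrics, completely random measure, generalized Dirichlet process, generalized gamma convolution, mixed Poisson process, size-biased permutation, stick-breaking representation.

## 1 Introduction

An NRMI (Regazzini et al., 2003) is a random probability measure obtained by dividing a completely random measure (CRM) by its total mass $T$. If the jumps $J_1,J_2,\dots$ of the CRM are listed in size-biased order, with locations $Y_1,Y_2,\dots$, the NRMI can be written as

$$
\tilde p=\sum_{i\ge1}V_i\prod_{j<i}(1-V_j)\,\delta_{Y_i},\qquad V_i=\frac{J_i}{\sum_{j\ge i}J_j}. \tag{1}
$$

For the Dirichlet process the $V_i$'s are independent beta variables (Sethuraman, 1994). In general they are dependent. Building on Perman et al. (1992), Proposition 1 of Favaro et al. (2016) gives the density of $V_i$ given $V_1,\dots,V_{i-1}$ for a homogeneous NRMI with a Lévy density. It is a ratio of integrals against the density $f_T$ of $T$, which is seldom available. Those authors close their paper by asking for a representation of the $V_i$'s through random variables that are easy to simulate.

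Beyond the Dirichlet process, the answers that we know of concern priors derived from the stable subordinator. The normalized inverse-Gaussian process is treated by Favaro et al. (2012) and Cerquetti (2026), stable Poisson–Kingman models by Favaro et al. (2014), and the normalized generalized gamma process by Lau and Cripps (2015). The closest work is that of James (2013, 2019). He writes each weight of the normalized generalized gamma process as a beta variable times a function of two consecutive Poisson points. He also treats the stable case conditionally on the number of arrivals of a mixed Poisson process.

For a general CRM, Section 4 of Perman et al. (1992) gives the unnormalized jumps $J_i$ explicitly; see also Lee et al. (2019). To obtain $V_i$ one must still divide by an infinite sum. Such sums can be drawn exactly for some families, for instance by the rejection methods of Chi (2012).

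In this paper we avoid the division. Suppose that $\tilde p$ is sampled in continuous time, with each atom observed at a rate equal to its jump. This is the scheme of Perman et al. (1992) and James (2019). A waiting time for $b$ observations among the atoms $j>i$ is then a gamma variable of shape $b$, already divided by $\sum_{j>i}J_j$. If the Lévy density is a mixture of Erlang kernels, $J_i$ is itself conditionally gamma with integer shape. A waiting time can therefore take the place of the odds $J_i/\sum_{j>i}J_j$. We show that all these replacements can be made simultaneously.

The resulting representation needs neither homogeneity nor $f_T$. It covers, for example, every continuous positive Lévy density that is bounded below by a power at the origin and by an exponential at infinity. It does not cover every density allowed by Favaro et al. (2016). Those with bounded support or superexponential decay, for instance, are reached only up to an arbitrarily small error in total variation. For homogeneous NRMIs we also show that the class is the largest one to which the mechanism can apply.

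Section 2 introduces the class. Section 3 contains the representation and the two characterizations. Section 4 deals with the posterior, Section 5 with simulation, and Section 6 concludes. The proofs are in Section 7.

## 2 Normalized random measures with independent increments

Let $\mathbb X$ be a Polish space and $P_0$ a non-atomic probability measure on it. We consider CRMs $\tilde\mu=\sum J\delta_Y$, where the pairs $(J,Y)$ form a Poisson process on $(0,\infty)\times\mathbb X$ with intensity

$$
\nu(\mathrm dx,\mathrm dy)=\rho(x\mid y)\,\mathrm dx\,P_0(\mathrm dy).
$$

We assume that $\nu$ has infinite mass and that $\int\min(x,1)\,\mathrm d\nu<\infty$, so that $0<T=\tilde\mu(\mathbb X)<\infty$. Without loss of generality, no $\rho(\cdot\mid y)$ vanishes almost everywhere. The Laplace exponent

$$
\psi(u)=\int(1-e^{-ux})\,\nu(\mathrm dx,\mathrm dy)
$$

is an increasing bijection of $[0,\infty)$. We write gamma$(b,c)$ for the gamma law with shape $b$ and rate $c$, and $\mathbb N_0=\{0,1,2,\dots\}$.

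**Definition 1.** *The random probability measure $\tilde p=\tilde\mu/T$ is the NRMI with Lévy density $\rho$. It is homogeneous if $\rho(x\mid y)=\rho(x)$.*

**Definition 2.** *The NRMI is of Erlang type if there is a kernel $\Theta$ from $\mathbb X$ to $\mathbb N_0\times(0,\infty)$ such that, almost everywhere,*

$$
\rho(x\mid y)=\int x^{m-1}e^{-sx}\,\Theta(\mathrm dm,\mathrm ds\mid y). \tag{2}
$$

*It is of Thorin type if $\Theta$ can be taken to be concentrated on $m=0$.*

The kernel $\Theta$ is not unique, and any choice may be used below. A homogeneous NRMI is of Thorin type exactly when $x\rho(x)$ has a completely monotone version, that is, when $T$ is a generalized gamma convolution (Bondesson, 1992). If $\rho$ itself is completely monotone, $\Theta$ can be concentrated on $m=1$.

### 2.1 Generalized Dirichlet process

For $a>0$ and $\gamma>0$, let

$$
\rho(x)=a\,\frac{e^{-x}(1-e^{-\gamma x})}{x(1-e^{-x})},\qquad \psi(u)=a\log\frac{\Gamma(1+\gamma+u)}{\Gamma(1+\gamma)\Gamma(1+u)}. \tag{3}
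$$

For integer $\gamma$ we have $\rho(x)=a\sum_{j=1}^\gamma e^{-jx}/x$, which defines the generalized Dirichlet process of Regazzini et al. (2003). It is of Thorin type, with mass $a$ at each of $s=1,\dots,\gamma$. For every real $\gamma>0$ we have $\rho(x)=a\sum_{j\ge1}\int_j^{j+\gamma}e^{-sx}\,\mathrm ds$, so (2) holds with $m=1$.

### 2.2 Normalized generalized gamma process

For $a>0$, $\sigma\in(0,1)$ and $\tau\ge0$, let $\rho(x)=a\,x^{-1-\sigma}e^{-\tau x}/\Gamma(1-\sigma)$. Then $\psi(u)=a\{(u+\tau)^\sigma-\tau^\sigma\}/\sigma$. This NRMI is of Thorin type, with mixing measure

$$
\frac{a\,(s-\tau)^{\sigma-1}}{\Gamma(\sigma)\Gamma(1-\sigma)}\,\mathrm ds,\qquad s>\tau. \tag{4}
$$

## 3 Stick-breaking representation

Let $\tilde p$ be of Erlang type. By (2), for each $u>0$,

$$
q_u(\mathrm dm,\mathrm ds,\mathrm dy)=\frac{m!}{\psi'(u)\,(u+s)^{m+1}}\,\Theta(\mathrm dm,\mathrm ds\mid y)\,P_0(\mathrm dy)
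$$

is a probability measure. Consider the following construction.

1. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and put $U_j=\psi^{-1}(\Gamma_j)$ and $U_0=\Gamma_0=0$. Given these, draw $(M_j,S_j,\hat Y_j)\sim q_{U_j}$ independently.

2. With independent uniform variables $\xi_{j,l}$ on $(0,1)$, define an array by $A_{j,1}=U_j$ and
$$
A_{j,l+1}+S_j=(A_{j,l}+S_j)\,\xi_{j,l}^{-1/(M_j+l)}. \tag{5}
$$

3. For $i\ge0$, put $Q_i=1+M_1+\dots+M_i$. Let $Z_i$ be the $Q_i$-th smallest of the entries $A_{j,l}$ with $j>i$ and $l\ge1$.

The rows and the first column of the array are increasing. Hence only the entries with $j\le i+Q_i$ and $l\le Q_i$ matter for $Z_i$. Our main result is the following.

**Proposition 1.** *Let $\tilde p$ be an NRMI of Erlang type, not necessarily homogeneous, and set*

$$
\hat V_i=\frac{Z_i-Z_{i-1}}{Z_i+S_i},\qquad i\ge1. \tag{6}
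$$

*Then $(\hat V_i,\hat Y_i)_{i\ge1}$ has the same distribution as the sequence $(V_i,Y_i)_{i\ge1}$ in (1).*

The next result describes the scope of Proposition 1. Its first part is analogous to the criterion of Keane and O'Brien (1994) for Bernoulli factories. The expansion in Bernstein polynomials used to prove it is borrowed from that literature (Nacu and Peres, 2005; Holtz et al., 2011).

**Proposition 2.** *Let $\tilde p$ be an NRMI with Lévy density $\rho$.*

*(i) It is of Erlang type if and only if, for $P_0$-almost every $y$, the function $\rho(\cdot\mid y)$ has a lower semicontinuous version and there is an integer $r=r(y)\ge1$ with*

$$
\rho(x\mid y)\ge(xe^{-x})^r\quad\text{for almost every }x>0. \tag{7}
$$

*(ii) For every $\varepsilon>0$, it can be coupled with an NRMI $\tilde p'$ of Erlang type so that $\mathbb P(\tilde p'\ne\tilde p)\le\varepsilon$.*

*(iii) Suppose that $\tilde p$ is homogeneous, and let $T_1=\sum_{j\ge2}J_j$. Then $\tilde p$ is of Erlang type if and only if $(V_1,T_1)$ can be realized together with random variables $L\in\mathbb N_0$ and $Z>0$ so that the density of $T_1$ given $(V_1,L,Z)$ is proportional to $t^Le^{-Zt}f_T(t)$.*

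To interpret (iii), note that $t^Le^{-Zt}$ is the likelihood of $L$ arrivals in time $Z$ for a Poisson process of rate $t$, under any stopping rule. Thus the Erlang type is necessary if a finite stretch of such a process is to carry all the information about $T_1$ that goes into $V_1$.

For the Thorin type, all the $M_j$'s vanish and $Z_i=U_{i+1}$, so the array is not needed. There is also a second formula, which characterizes this subclass.

**Proposition 3.** *(i) Let $\tilde p$ be of Thorin type, with $\Theta$ concentrated on $m=0$. Then each of the sequences*

$$
\left(\frac{U_{i+1}-U_i}{U_{i+1}+S_i},\ \hat Y_i\right)_{i\ge1}\qquad\text{and}\qquad\left(\frac{U_i-U_{i-1}}{U_i+S_i},\ \hat Y_i\right)_{i\ge1} \tag{8}
$$

*has the distribution of $(V_i,Y_i)_{i\ge1}$.*

*(ii) Let $\tilde p$ be any homogeneous NRMI with a Lévy density, and let $U_i=\psi^{-1}(\Gamma_i)$. Then $\tilde p$ is of Thorin type if and only if there is a Markov kernel $K$ on $(0,\infty)$ such that*

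$$
V_i\overset{d}{=}(U_i-U_{i-1})\,D_i\quad\text{for each }i\ge2, \tag{9}
$$

*where $D_i$ has law $K(U_i,\cdot)$ given $(U_j)_{j\ge1}$.*

### 3.1 Generalized Dirichlet process

Let $\gamma$ be an integer. The points $U_i$ with mark $S_i=j$ form a Poisson process of intensity $a\,\mathrm du/(u+j)$, independently for $j=1,\dots,\gamma$. The wait after time $u$ for the next such point is distributed as $(u+j)B/(1-B)$, with $B\sim\text{beta}(1,a)$.

The second formula in (8) therefore gives the following rule. Take independent beta$(1,a)$ variables $B_{i,j}$ and set

$$
S_i=\operatorname*{arg\,min}_{1\le j\le\gamma}\frac{(U_{i-1}+j)B_{i,j}}{1-B_{i,j}},\qquad V_i=B_{i,S_i},\qquad U_i=\frac{U_{i-1}+S_iV_i}{1-V_i}.
$$

Each weight is thus one of $\gamma$ beta variables, and no special function is involved. For $\gamma=1$ this is Sethuraman's construction.

For arbitrary real $\gamma>0$, Proposition 1 applies with $\psi$ as in (3), $M_j=1$ and $Q_i=i+1$. To draw $S$ from $q_u$, choose $j\ge1$ with probability proportional to $(u+j)^{-1}-(u+j+\gamma)^{-1}$. Then let $(u+S)^{-1}$ be uniform between these two numbers.

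### 3.2 The normalized generalized gamma process

By (4), the variables $B_i=(U_i+\tau)/(U_i+S_i)$ are independent beta$(1-\sigma,\sigma)$ and are independent of $(U_j)_{j\ge1}$. With $\beta=a\tau^\sigma/\sigma$, the second formula in (8) becomes

$$
V_i=B_i\left\{1-\left(\frac{\beta+\Gamma_{i-1}}{\beta+\Gamma_i}\right)^{1/\sigma}\right\}.
$$

This is the representation of James (2013). The first formula in (8) corresponds in this case to Theorem 3.2 of James (2019). Proposition 3(ii) identifies exactly how far his product form extends among homogeneous NRMIs.

We may also let $\sigma$ and $\tau$ depend on $y$, subject to the integrability condition of Section 2. Given $U_i$, draw $Y_i$ from the law proportional to $(U_i+\tau(y))^{\sigma(y)-1}P_0(\mathrm dy)$, and then $B_i\sim\text{beta}(1-\sigma(Y_i),\sigma(Y_i))$. The weights are $V_i=B_i(U_i-U_{i-1})/(U_i+\tau(Y_i))$.

## 4 Posterior representation

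Let $X_1,\dots,X_n$ be independent draws from $\tilde p$, with distinct values $X_1^*,\dots,X_k^*$ of frequencies $n_1,\dots,n_k$. We use the following result of James et al. (2009, Theorems 1 and 2). There is a latent variable $\Lambda$ whose density given the data is proportional to

$$
u^{n-1}e^{-\psi(u)}\prod_{j=1}^k\int_0^\infty x^{n_j}e^{-ux}\rho(x\mid X_j^*)\,\mathrm dx .
$$

Given the data and $\Lambda=u$, the measure $\tilde\mu$ is distributed as a CRM with intensity $e^{-ux}\nu(\mathrm dx,\mathrm dy)$ plus independent jumps at the $X_j^*$'s. These jumps have densities proportional to $x^{n_j}e^{-ux}\rho(x\mid X_j^*)$.

Given $\Lambda=u$, we modify the construction of Section 3 as follows.

1. For $j\le k$, set $U_j=u$ and $\hat Y_j=X_j^*$. Draw the $(M_j,S_j)$'s independently from the laws proportional to
$$
\Gamma(m+n_j)\,(u+s)^{-m-n_j}\,\Theta(\mathrm dm,\mathrm ds\mid X_j^*). \tag{10}
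$$
Start row $j$ with $A_{j,1}=\dots=A_{j,n_j}=u$, and continue it by (5) for $l\ge n_j$.

2. For $j>k$, set $U_j=\psi^{-1}(\psi(u)+\Gamma_{j-k})$, and generate the marks and the row as before.

3. Put $Q_i=n+M_1+\dots+M_i$ and define $Z_i$ as before, counting entries with multiplicity.

**Proposition 4.** *Let $\tilde p$ be of Erlang type, and define $\hat V_i$ by (6) from the modified construction. Then $\sum_{i\ge1}\hat V_i\prod_{j<i}(1-\hat V_j)\,\delta_{\hat Y_i}$ has the conditional distribution of $\tilde p$ given $X_1,\dots,X_n$ and $\Lambda=u$.*

The first $k$ weights give the masses of the observed values. Proposition 4 of Favaro et al. (2016) obtains these masses by normalizing with a tilted total mass, which is not needed here.

As a check, take the Dirichlet process, for which $M_j=0$ and $S_j=1$. The number $c$ of entries up to time $t$ in the rows $j>1$ increases at rate $(a+c)/(1+t)$. Hence $1-\hat V_1$ is a product of independent beta$(a+c,1)$ variables over $c=n-n_1,\dots,n-1$. This gives $\hat V_1\sim\text{beta}(n_1,a+n-n_1)$, as it should.

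## 5 Simulation algorithm

The array in Proposition 1 can be generated on demand. Keep the next unread entry of each row already started, together with the first entry of the next row, and always read the smallest of these. The first entry read is $Z_0$. At step $i$, discard row $i$ and go on reading until the surviving rows contain $Q_i$ read entries. The last of these is $Z_i$.

A reading requires at most one uniform variable, one exponential variable, one evaluation of $\psi^{-1}$ and one draw from some $q_u$. We measure cost by the number of readings.

**Proposition 5.** *For an NRMI of Erlang type, the first $N$ prior weights require at most $1+\sum_{i=1}^NQ_i$ readings. This bound equals $N+1$ if $\Theta$ is concentrated on $m=0$, and $(N+1)(N+2)/2$ if it is concentrated on $m=1$.*

*Suppose that $\tilde p$ is homogeneous with $\rho(x)=\rho_0(x)\,h(x/(1+x))$, where $\rho_0$ is completely monotone and $h\in C^3[0,1]$ is strictly positive. Then $\Theta$ can be chosen so that the expected number of readings is $O(N^2)$.*

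The unbroken part of the stick is known exactly after each step. If we stop once it falls below $\varepsilon$ and assign it to an arbitrary point, we obtain a probability measure within $\varepsilon$, in total variation, of an exact draw of $\tilde p$.

## 6 Concluding remarks

Propositions 1 and 4 answer the question of Favaro et al. (2016) for all NRMIs of Erlang type, including non-homogeneous ones. Two limitations remain. First, Lévy densities that fail the criterion of Proposition 2(i) are only approximated. By Proposition 2(iii), an exact representation for them must use more than a finite stretch of Poisson arrivals with rate $T_1$. Second, the kernel $\Theta$ built in the proof of Proposition 2(i) need not be economical. The number of readings is always finite, but we bound its expectation only in the cases of Proposition 5.

## 7 Proofs

### 7.1 Sampling in continuous time

We treat the prior and the posterior together. For the prior, put $u_0=0$ and $k=0$. For the posterior, put $u_0=\Lambda$, regarded as fixed. In both cases set $n_j=1$ for $j>k$.

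Let $\Pi$ be a Poisson process of points $(J,M,S,Y)$ with intensity

$$
x^{m-1}e^{-(u_0+s)x}\,\mathrm dx\,\Theta(\mathrm dm,\mathrm ds\mid y)\,P_0(\mathrm dy).
$$

Add $k$ independent points, numbered $1,\dots,k$. For these, $Y_j=X_j^*$, the pair $(M_j,S_j)$ has law (10), and $J_j\sim\text{gamma}(M_j+n_j,u_0+S_j)$ given this pair. By (2), the measure $\sum J\delta_Y$ is the prior CRM or the posterior CRM of Section 4, respectively.

Given the points, let each one be *hit* at the times of an independent Poisson process on $(u_0,\infty)$ with rate $J$. A point $j\le k$ is also credited with $n_j$ hits at time $u_0$, and we put $U_j=u_0$ for it. By the marking theorem, the points of $\Pi$ together with their first hit times form a Poisson process with intensity

$$
\psi'(u)\,\mathrm du\;q_u(\mathrm dm,\mathrm ds,\mathrm dy)\;\frac{(u+s)^{m+1}}{m!}\,x^me^{-(u+s)x}\,\mathrm dx,\qquad u>u_0 .
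$$

Number these points $k+1,k+2,\dots$ in the order of their first hit times $U_j$. For $i\ge0$, put $T_i=\sum_{j>i}J_j$, and for $i\geq1$ put $V_i=J_i/T_{i-1}$. Let $\mathscr H$ be the $\sigma$-algebra generated by $(U_j,M_j,S_j,Y_j)_{j\ge1}$. We record three facts.

**(F1)** The sequence $(U_j,M_j,S_j,Y_j)_{j\ge1}$ has the law prescribed in the construction. Given $\mathscr H$, the pairs consisting of $J_j$ and the hits on $j$ are independent over $j$. Moreover $J_j\sim\text{gamma}(M_j+n_j,U_j+S_j)$, and given also $J_j$, the hits on $j$ after $U_j$ form a Poisson process of rate $J_j$.

**(F2)** Let $A_{j,l}$ be the time of the $l$-th hit on $j$, with $l\ge n_j$. Given $\mathscr H$ and $A_{j,1},\dots,A_{j,l}$, conjugacy gives $J_j\sim\text{gamma}(M_j+l,A_{j,l}+S_j)$. So the conditional probability that $A_{j,l+1}>t$ is
$$
\{(A_{j,l}+S_j)/(t+S_j)\}^{M_j+l},\qquad t\ge A_{j,l}.
$$
This is the recursion (5). We may therefore take the array of the construction to be the array of hit times, with $\hat Y_j=Y_j$.

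**(F3)** In the prior case, given the points, the first hit times are independent exponential variables with rates $J$. Hence the numbering is size-biased, and the variables $E_i=T_{i-1}(U_i-U_{i-1})$ are independent standard exponentials, independent of the numbered points. Also, given $(U_j)_{j\ge1}$, the jump $J_i$ has law $xe^{-U_ix}\nu(\mathrm dx,\mathbb X)/\psi'(U_i)$.

Fact (F3), with $U_i=\psi^{-1}(\Gamma_i)$, does not use the marks $(M,S)$ and holds for every NRMI. It is the description in Section 4 of Perman et al. (1992).

### 7.2 Proof of Propositions 1 and 4

It suffices to show, in the setting of Section 7.1, that $(\hat V_i,Y_i)_{i\ge1}\overset d=(V_i,Y_i)_{i\ge1}$.

*Step 1: counting.* Let $C_j(t)$ be the number of hits on $j$ up to time $t$, and put $K_i(t)=\sum_{j>i}C_j(t)$. The process $K_i$ is finite and unbounded, has unit jumps on $(u_0,\infty)$, and satisfies $K_i(u_0)\le Q_0\le Q_i$. Hence

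$$
Z_i=\min\{t\ge u_0:K_i(t)\ge Q_i\},\qquad K_i(Z_i)=Q_i .
$$

Fix $i\ge1$. Since $K_{i-1}(Z_{i-1})\ge1$, some point $j\ge i$ has been hit by time $Z_{i-1}$. Therefore $U_i\le Z_{i-1}$, and

$$
b_i:=M_i+C_i(Z_{i-1})\ge1 .
$$

Furthermore,

$$
Q_i-K_i(Z_{i-1})=Q_{i-1}+M_i-\{K_{i-1}(Z_{i-1})-C_i(Z_{i-1})\}=b_i .
$$

Thus $Z_i$ is the time of the $b_i$-th jump of $K_i$ after $Z_{i-1}$.

Let $\mathscr G_i$ be the $\sigma$-algebra generated by

$$
(M_j,S_j,Y_j)_{j\ge1},\qquad (J_j)_{j>i},\qquad Z_0,\dots,Z_{i-1},\qquad b_i .
$$

The variables $Z_0,\dots,Z_{i-1}$ and $b_i$ are determined by the $M_j$'s and the hits up to time $Z_{i-1}$.

*Step 2: given $\mathscr G_i$, the jump $J_i$ is gamma$(b_i,Z_{i-1}+S_i)$.* For $r\ge0$, let $\mathscr F_r$ be generated by $\mathscr H$, by $(J_j,C_j)_{j\ne i}$, and by the path of $C_i$ up to time $U_i+r$. By (F1) and conjugacy, the law of $J_i$ given $\mathscr F_r$ is

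$$
\text{gamma}\big(M_i+C_i(U_i+r),\ U_i+r+S_i\big).
$$

The integral of a bounded continuous function against this law is a bounded right-continuous martingale in $r$. The variable $Z_{i-1}-U_i$ is a finite stopping time of $(\mathscr F_r)$. By optional stopping, $J_i$ is gamma$(b_i,Z_{i-1}+S_i)$ given the stopped $\sigma$-algebra. That $\sigma$-algebra contains $\mathscr G_i$, and both parameters are $\mathscr G_i$-measurable. The claim follows.

*Step 3: given $\mathscr G_i$, the increment $Z_i-Z_{i-1}$ is gamma$(b_i,T_i)$.* Condition on the unnumbered points and on all hits up to time $U_i$. This reveals which points are numbered $1,\dots,i$. By the strong Markov property, the later hits on distinct points are independent Poisson processes.

By superposition, $r\mapsto K_i(U_i+r)-K_i(U_i)$ is then a Poisson process of rate $T_i$. It is conditionally independent of the later hits on $1,\dots,i$ and of the sequence that lists which point receives each of its successive hits.

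Let $\mathscr F'_r$ be generated by the conditioning variables, by these last two objects, and by this Poisson process up to time $r$. The process is still Poisson with rate $T_i$ relative to $(\mathscr F'_r)$. The $\sigma$-algebra $\mathscr F'_0$ determines the numbering of all points, and $\mathscr F'_r$ determines every $C_j$ up to time $U_i+r$. So $Z_{i-1}-U_i$ is a stopping time of $(\mathscr F'_r)$, and its stopped $\sigma$-algebra contains $\mathscr G_i$. The strong Markov property and Step 1 show that $Z_i-Z_{i-1}$ is gamma$(b_i,T_i)$ given this $\sigma$-algebra. Again both parameters are $\mathscr G_i$-measurable, which proves the claim.

*Step 4: replacing the weights one at a time.* We have

$$
\frac{V_i}{1-V_i}=\frac{J_i}{T_i},\qquad \frac{\hat V_i}{1-\hat V_i}=\frac{Z_i-Z_{i-1}}{Z_{i-1}+S_i}.
$$

By Steps 2 and 3, both are gamma$(b_i,(Z_{i-1}+S_i)T_i)$ given $\mathscr G_i$. The variables $\hat V_j$ for $j<i$, the variables $V_j$ for $j>i$, and all the $Y_j$'s are $\mathscr G_i$-measurable. Consequently

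$$
(\hat V_1,\dots,\hat V_{i-1},V_i,V_{i+1},\dots)\overset d=(\hat V_1,\dots,\hat V_{i-1},\hat V_i,V_{i+1},\dots),
$$

jointly with $(Y_j)_{j\ge1}$. Applying this for $i=1,\dots,N$ gives $(\hat V_i,Y_i)_{i\le N}\overset d=(V_i,Y_i)_{i\le N}$ for every $N$. □

### 7.3 Proof of Proposition 2

*Part (i).* The right side of (2) is lower semicontinuous in $x$, by Fatou's lemma. If $\Theta(\cdot\mid y)\neq0$, it is at least $c\,x^{m-1}e^{-bx}$ for some $m\in\mathbb N_0$ and $b,c>0$. For an integer $r_0>\max(m,b)$, the ratio $(xe^{-x})^{r_0}/(x^{m-1}e^{-bx})$ is bounded. Since $xe^{-x}\le e^{-1}$, inequality (7) holds for all large $r$.

Conversely, fix $y$ and let $r$ be the least positive integer satisfying (7). With $z=x/(1+x)$, put $h(z)=\rho(x\mid y)/(xe^{-x})^r$, so that $h\ge1$ almost everywhere. For $z\in[0,1]$ and $l\ge1$, define

$$
h_l(z)=\operatorname*{ess\,inf}_{0<z'<1}\{h(z')+l\,|z-z'|\}.
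$$

These functions are Lipschitz, at least $1$, and nondecreasing in $l$. At each point of approximate continuity of $h$ we have $h_l\le h$. Since $h$ has a lower semicontinuous version, $\lim_l h_l\ge h$ almost everywhere. Hence $h_l\uparrow h$ almost everywhere.

The continuous functions $\bar h_l=(1-2^{-l})h_l$, with $\bar h_0=0$, are strictly increasing in $l$. Fix an enumeration of the polynomials with rational coefficients, and let $\pi_l$ be the first one with $\bar h_{l-1}<\pi_l<\bar h_l$ on $[0,1]$. Put $\pi_0=0$. Then $h=\sum_{l\ge1}(\pi_l-\pi_{l-1})$ almost everywhere, and each term is strictly positive on $[0,1]$.

By a theorem of Bernstein (see Powers and Reznick, 2000), a polynomial that is strictly positive on $[0,1]$ is a nonnegative combination of $z^j(1-z)^{d-j}$, $0\le j\le d$, for all large $d$. For each term use the least such $d\ge1$. Now

$$
z^j(1-z)^{d-j}=\frac{x^j}{(1+x)^d}=x^j\int_0^\infty e^{-sx}\,\frac{s^{d-1}e^{-s}}{\Gamma(d)}\,\mathrm ds . \tag{11}
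$$

Summing and multiplying by $(xe^{-x})^r$ gives (2).

Finally, $r$ and $h_l(z)$ are measurable in $y$ by Fubini's theorem. Every later choice is the first admissible one in a countable list. So $\Theta$ is a kernel.

*Part (ii).* Write $\rho=\sum_{j\geq1}c_j\mathbb 1_{H_j}$, with $c_j>0$ and Borel sets $H_j\subset(0,\infty)\times\mathbb X$. By outer regularity, there are open sets $O_j\supset H_j$ such that $O_j\setminus H_j$ has $\mathrm dx\,P_0$-measure at most $2^{-j-1}\varepsilon/c_j$. Choose $r$ with $\int_0^\infty(xe^{-x})^r\,\mathrm dx\le\varepsilon/2$, and put

$$
\rho'=\sum_jc_j\mathbb 1_{O_j}+(xe^{-x})^r .
$$

Then $\rho'\ge\rho$, and $\rho'-\rho$ has total mass at most $\varepsilon$. By (i), $\rho'$ defines an NRMI of Erlang type. Its CRM is $\tilde\mu$ plus an independent CRM, which is zero with probability at least $e^{-\varepsilon}\geq1-\varepsilon$.

*Part (iii).* Suppose that $\tilde p$ is of Erlang type, and use the prior case of Section 7.1. Given $(U_1,M_1,S_1)$, the remaining jumps form a Poisson process with intensity $e^{-U_1x}\rho(x)\,\mathrm dx$. So $T_1$ has conditional density proportional to $e^{-U_1t}f_T(t)$. By Step 3 above, $Z_1-U_1$ is gamma$(Q_1,T_1)$ given these variables and $T_1$.

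Hence the density of $T_1$ given $(U_1,M_1,S_1,Z_1)$ is proportional to $t^{Q_1}e^{-Z_1t}f_T(t)$. Step 4 gives $(\hat V_1,T_1)\overset d=(V_1,T_1)$, because $T_1$ is $\mathscr G_1$-measurable. We may thus take $L=Q_1$ and $Z=Z_1$.

For the converse, put $g(x)=x\rho(x)$. We first check that $f_T>0$. The Mecke formula gives $\mathbb E[T\phi(T)]=\int\mathbb E[\phi(T+x)]\,g(x)\,\mathrm dx$ for $\phi\geq0$. So $T$ has a density, which may be chosen to satisfy

$$
tf_T(t)=\int_0^tg(x)f_T(t-x)\,\mathrm dx\qquad\text{for all }t>0 .
$$

This version is lower semicontinuous, so the set $O=\{f_T>0\}$ is open. The identity also shows that $O+x\subset O$ for each $x$ in the support of $\rho(x)\,\mathrm dx$. That support contains arbitrarily small positive points. Moreover, $O$ contains intervals arbitrarily close to $0$, because $T$ has no drift and so $\mathbb P(T<\varepsilon)>0$ for all $\varepsilon>0$. Therefore $O=(0,\infty)$.

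Again by the Mecke formula, $(J_1,T_1)$ has density $g(x)f_T(t)/(x+t)$. So $(V_1,T_1)$ has density

$$
\frac1{1-v}\,g\!\left(\frac{tv}{1-v}\right)f_T(t).
$$

If $L$ and $Z$ exist, the density of $T_1$ given $V_1=v$ also has the form $f_T(t)\int t^me^{-st}H_v(\mathrm dm,\mathrm ds)$, for a measure $H_v$ on $\mathbb N_0\times(0,\infty)$. Fix a $v$ for which both descriptions hold and the marginal density of $V_1$ is positive and finite. Cancelling $f_T$ and rescaling $t$ gives (2). □

### 7.4 Proof of Proposition 3

*Part (i).* The first formula is (6) with $Q_i=1$ and $Z_i=U_{i+1}$.

For the second, put $V_i'=(U_i-U_{i-1})/(U_i+S_i)$. By (F1), the variables $E_i'=(U_i+S_i)J_i$ are independent standard exponentials, independent of $\mathscr H$. By (F3),

$$
E_iV_i=J_i(U_i-U_{i-1})=E_i'V_i' .
$$

The sequence $(E_i)$ is independent of $(V_i,Y_i)_{i\geq1}$, and $(E_i')$ is independent of $(V_i',Y_i)_{i\geq1}$. Take purely imaginary $\zeta_1,\dots,\zeta_N$ and a bounded measurable function $\phi$. Then

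$$
\prod_{i\le N}\Gamma(1+\zeta_i)\;\mathbb E\Big[\phi(Y_1,\dots,Y_N)\prod_{i\le N}V_i^{\zeta_i}\Big]=\prod_{i\le N}\Gamma(1+\zeta_i)\;\mathbb E\Big[\phi(Y_1,\dots,Y_N)\prod_{i\le N}(V_i')^{\zeta_i}\Big].
$$

The gamma function has no zeros, so the two joint laws agree.

*Part (ii).* For the Thorin type, (9) holds with $D_i=1/(U_i+S_i)$, by (i).

Conversely, assume (9) and fix a purely imaginary $\zeta$. Define

$$
\Delta(u)=\psi'(u)e^{-\psi(u)}\left\{\int x^\zeta\,\frac{xe^{-ux}\rho(x)}{\psi'(u)}\,\mathrm dx-\Gamma(1+\zeta)\int w^\zeta K(u,\mathrm dw)\right\},
$$

and let $F(v)=\int_v^\infty\Delta(u)(u-v)^\zeta\,\mathrm du$. Then $|\Delta|\le2\psi'e^{-\psi}$ and $|F|\le2e^{-\psi}$.

By (F3), $\Gamma(1+\zeta)\,\mathbb E[V_i^\zeta]=\mathbb E[J_i^\zeta(U_i-U_{i-1})^\zeta]$. For $i\ge2$, the pair $(U_{i-1},U_i)$ has density

$$
\frac{\psi(v)^{i-2}\psi'(v)}{(i-2)!}\,\psi'(u)e^{-\psi(u)},\qquad 0<v<u .
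$$

Comparing with (9) yields

$$
\int_0^\infty F(\psi^{-1}(w))\,w^l\,\mathrm dw=0\qquad\text{for all }l\in\mathbb N_0 .
$$

Since $|F(\psi^{-1}(w))|\le2e^{-w}$, the Fourier transform of $F\circ\psi^{-1}$ is analytic in a strip. All its derivatives vanish at the origin, so $F=0$ almost everywhere.

To recover $\Delta$, take $\chi\in C_c^\infty(0,\infty)$ and put $\phi(v)=\int_0^v\chi''(w)(v-w)^{-\zeta}\,\mathrm dw$. This function is bounded. For large $v$, two integrations by parts give $\phi(v)=O(v^{-2})$, so $\phi$ is integrable. By the beta integral,

$$
\int_0^u\phi(v)(u-v)^\zeta\,\mathrm dv=\Gamma(1-\zeta)\Gamma(1+\zeta)\int_0^u\chi''(w)(u-w)\,\mathrm dw=|\Gamma(1+\zeta)|^2\chi(u).
$$

Fubini's theorem now gives $0=\int\phi F=|\Gamma(1+\zeta)|^2\int\Delta\chi$. Hence $\Delta=0$ almost everywhere.

Apply this to a countable dense set of values of $\zeta$ and use continuity in $\zeta$. For almost every $u$, we find that $xe^{-ux}\rho(x)/\psi'(u)$ is the density of $ED$, where $E$ is standard exponential and $D\sim K(u,\cdot)$ is independent of $E$. Such a density is completely monotone.

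Thus $x\rho(x)$ has a continuous version $g$ such that $e^{-ux}g(x)$ is completely monotone for almost every $u>0$. Letting $u\downarrow0$ shows that $g$ is completely monotone, so it is the Laplace transform of a measure on $[0,\infty)$. This measure has no atom at $0$, because $\int_1^\infty\rho(x)\,\mathrm dx<\infty$. Hence $\tilde p$ is of Thorin type. □

### 7.5 Proof of Proposition 5

By Step 1 of Section 7.2, step $i$ of the algorithm reads $b_i\le Q_i$ entries. This gives the general bound. The two special values follow from $Q_i=1$ and $Q_i=i+1$.

For the last assertion, rescale $\rho_0$ so that $0<h<1$. We use Theorem 8 and Lemma 4 of Holtz et al. (2011). They show that a function $h:[0,1]\to(0,1)$ in the Hölder class $C^\alpha$, with $\alpha>0$ not an integer, can be written as $h=\sum_{d\ge1}h_d$. Here $h_d$ is a nonnegative combination of $z^j(1-z)^{d-j}$, $0\le j\le d$, and $\sum_{d>D}h_d\le CD^{-\alpha/2}$ on $[0,1]$ for all $D\geq1$.

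Take $\alpha=5/2$. Insert (11) and multiply by $\rho_0$, which is the Laplace transform of a measure on $[0,\infty)$. We obtain a representation (2) in which $h_d$ contributes only values $m\le d+1$.

In Section 7.1, the marks $M$ are conditionally independent given the jumps. The numbering depends only on the jumps and the hits. Therefore

$$
\mathbb P(M_i>D+1\mid J_i)\le\frac{C\,D^{-5/4}}{\min h}\qquad\text{for all }i\text{ and }D\ge1 .
$$

It follows that $\sup_i\mathbb E[M_i]<\infty$, and so $\sum_{i\le N}\mathbb E[Q_i]=O(N^2)$. □

## References

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Lecture Notes in Statistics 76. Springer, New York.

Cerquetti, A. (2026). "On two overlooked stick-breaking constructions of the normalized inverse Gaussian process." arXiv:2606.19306.

Chi, Z. (2012). "On exact sampling of nonnegative infinitely divisible random variables." *Advances in Applied Probability*, 44(3): 842–873.

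Favaro, S., Lijoi, A., Nava, C., Nipoti, B., Prünster, I., and Teh, Y. W. (2016). "On the stick-breaking representation for homogeneous NRMIs." *Bayesian Analysis*, 11(3): 697–724.

Favaro, S., Lijoi, A., and Prünster, I. (2012). "On the stick-breaking representation of normalized inverse Gaussian priors." *Biometrika*, 99(3): 663–674.

Favaro, S., Lomeli, M., Nipoti, B., and Teh, Y. W. (2014). "On the stick-breaking representation of σ-stable Poisson–Kingman models." *Electronic Journal of Statistics*, 8: 1063–1085.

Holtz, O., Nazarov, F., and Peres, Y. (2011). "New coins from old, smoothly." *Constructive Approximation*, 33: 331–363. arXiv:0808.1936.

James, L. F. (2013). "Stick-breaking PG(α, ζ)-generalized gamma processes." arXiv:1308.6570.

James, L. F. (2019). "Stick-breaking Pitman–Yor processes given the species sampling size." arXiv:1908.07186.

James, L. F., Lijoi, A., and Prünster, I. (2009). "Posterior analysis for normalized random measures with independent increments." *Scandinavian Journal of Statistics*, 36(1): 76–97.

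Keane, M. S. and O'Brien, G. L. (1994). "A Bernoulli factory." *ACM Transactions on Modeling and Computer Simulation*, 4(2): 213–219.

Lau, J. W. and Cripps, E. (2015). "Stick-breaking representation and computation for normalized generalized gamma processes." *Sankhyā A*, 77: 300–329.

Lee, J., Miscouridou, X., and Caron, F. (2019). "A unified construction for series representations and finite approximations of completely random measures." arXiv:1905.10733.

Nacu, Ş. and Peres, Y. (2005). "Fast simulation of new coins from old." *The Annals of Applied Probability*, 15(1A): 93–115.

Perman, M., Pitman, J., and Yor, M. (1992). "Size-biased sampling of Poisson point processes and excursions." *Probability Theory and Related Fields*, 92(1): 21–39.

Powers, V. and Reznick, B. (2000). "Polynomials that are positive on an interval." *Transactions of the American Mathematical Society*, 352(10): 4677–4692.

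Regazzini, E., Lijoi, A., and Prünster, I. (2003). "Distributional results for means of normalized random measures with independent increments." *The Annals of Statistics*, 31(2): 560–585.

Sethuraman, J. (1994). "A constructive definition of Dirichlet priors." *Statistica Sinica*, 4(2): 639–650.
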